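\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\zz{\mathbb{Z}}
\def\rr{\mathbb{R}}
\def\cc{\mathbb{C}}

\title{Exponentially localized solutions of the finite difference wave equation, with the exact rate in one dimension\\[2mm]
\large Solutions exponentiellement localisées de l'équation des ondes en différences finies, avec le taux exact en dimension un}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation, discretized in space by finite differences on $h\zz^d$, and ask how little energy a solution can leave outside the unit ball during a time $T$. For all $d$ and $T$ we construct wave packets, with an explicit Gaussian profile, for which this fraction is at most $e^{-\kappa(T)/h}$ up to a power of $h$. The function $\kappa$ is defined through elliptic integrals. No solution does better when $d=1$, or when $T\le1/\sqrt d$. In these cases $\kappa(T)$ is the exact exponential rate of the observability constant. It is also the exact rate for boundary observation on the unit interval, for all $T$. For $d\ge2$ and larger times we prove exponential upper and lower bounds, whose rates are both equivalent to $\kappa_*\sqrt d/T$ as $T\to\infty$, with $\kappa_*\approx3.31$.

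\medskip\noindent\textbf{Résumé.}
Pour l'équation des ondes semi-discrète sur $h\zz^d$, on construit des paquets d'ondes dont la fraction d'énergie hors de la boule unité reste majorée par $e^{-\kappa(T)/h}$ pendant un temps $T$, à une puissance de $h$ près. Ce taux est optimal si $d=1$ ou si $T\le1/\sqrt d$. Dans les autres cas, on encadre le taux optimal par deux quantités équivalentes lorsque $T\to\infty$.
\end{abstract}

\section*{Version française abrégée}

Les paquets d'ondes de Marica et Zuazua \cite{MZ} montrent que la constante d'observabilité du schéma aux différences finies croît plus vite que toute puissance de $1/h$. En dimension un, nous déterminons son taux de croissance exponentielle pour tout temps, pour l'observation extérieure comme pour l'observation frontière. En dimension supérieure, nous obtenons le taux exact pour $T\le1/\sqrt d$, un encadrement pour tout $T$ et le terme principal en temps grand.

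Les deux bornes proviennent d'un même potentiel logarithmique, solution explicite d'un problème d'obstacle. Son exponentielle fournit les paquets d'ondes. L'inverse de cette exponentielle, approché par une fonction entière, fournit l'inégalité d'observabilité.

\section{Introduction and problem formulation}

Let $T>0$ and consider the wave equation $\partial_t^2\phi-\Delta\phi=0$ in $\rr^d\times(0,T)$. Its rays travel at speed one. When $T>2$ they all leave the unit ball, and the energy of a solution can be observed from outside the ball. We measure how badly this fails after discretization.

Given $h>0$, set $x_j=hj$ for $j\in\zz^d$. Let $\nabla_h^+$ be the forward difference gradient and $\Delta_h$ the usual $(2d+1)$-point Laplacian. The semi-discrete equation is
\begin{equation}\label{wave}
\partial_t^2\phi_j-\Delta_h\phi_j=0,\qquad j\in\zz^d.
\end{equation}
With $e_j=(|\partial_t\phi_j|^2+|\nabla_h^+\phi_j|^2)/2$, the total energy $E_h=h^d\sum_je_j$ is conserved. The observed energy is $E_{h,\Omega}(t)=h^d\sum_{x_j\in\Omega}e_j(t)$. Throughout, $\Omega$ is any set with
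\[
\{x:|x_1|>1\}\subset\Omega\subset\{x:|x|\ge1\},
\]
such as the exterior of the unit ball or of the cube $[-1,1]^d$. We denote by $C_h(T)$ the best constant such that all finite energy solutions satisfy
\begin{equation}\label{obs}
E_h\le C_h(T)\int_0^TE_{h,\Omega}(t)\,dt.
\end{equation}
In \cite{MZ} the inequality is written with the velocity alone on the right. That version has no finite constant: if $\partial_t\phi(0)=0$ and $\phi(0)$ has frequencies $|\xi|\le\varepsilon$, the kinetic energy at time $t$ is at most $\varepsilon^2t^2E_h$. We therefore observe the full energy, as in \cite{LW}. This only strengthens the lower bounds.

We also consider the boundary problem of \cite{IZ}. Here $d=1$ and $h=1/n$, equation \eqref{wave} holds for $0<j<n$, and $\phi_0=\phi_n=0$. We denote by $C_h^\partial(T)$ the best constant in
\[
h\sum_{j=0}^{n-1}e_j\le C_h^\partial(T)\int_0^T|\phi_{n-1}(t)/h|^2\,dt.
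\]

The blow-up of $C_h^\partial(T)$ as $h\to0$ was proved by Infante and Zuazua \cite{IZ}. Micu \cite{Mi} obtained a lower bound $\exp(c/\sqrt h)$. Recently Ayd\i n \cite{Ay} obtained $\exp(c/((1+T)h))$ for a class of one-dimensional schemes that includes this one. In the whole space, Marica and Zuazua \cite{MZ} studied packets of frequency width $\gamma$ around a slow ray. These give blow-up at every polynomial order, by an argument of Ervedoza (see also \cite{EZ}). The main theorem of \cite{MZ} approximates them by solutions of a Schrödinger type equation, with squared relative error $O(h^4\gamma^6t^2)$. Gaussian beams for \eqref{wave} were built in \cite{BZ}. For fully discrete schemes in any dimension, Li and Wang \cite{LW} reached $\exp(ch^{-1+\varepsilon})$ with Gevrey packets. All these estimates of the observability constant are lower bounds, and none identifies a rate.

We have two aims. The first is to build packets with an explicit exponential localization and to describe their shape. The second is to prove matching observability inequalities. We reach the second aim for all $T$ in dimension one, and for small and for asymptotically large $T$ in higher dimensions.

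Several of our tools are classical. Entire multipliers obtained by discretizing a measure belong to the Beurling--Malliavin theory \cite{BM} and were used in control by Glass \cite{G1}. Multipliers were applied to this scheme, within the moment method, in \cite{Mi,LR}. Products of sinc functions go back to Ingham \cite{In}. Our obstacle problem is of the same kind as Rakhmanov's constrained equilibrium problem \cite{Ra}. For a different question, the cost of fast controls for the heat equation, a sharp exponential constant was recently found by Lissy (see the account in \cite{G2}).

\section{Statement of the main results}

We write $X\lesssim Y$ if $X\le h^{-C}Y$ for all small $h$, where $C$ depends only on $d$ and $T$. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$.

We first define the rate. For $0<m<1$ let
\[
\mathsf K=\int_0^{\pi/2}(1-m\sin^2\varphi)^{-1/2}d\varphi,\qquad
\mathsf E=\int_0^{\pi/2}(1-m\sin^2\varphi)^{1/2}d\varphi,
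\]
\[
\ell=\Big(\frac{8\mathsf K}{\pi T}\Big)^2,\qquad \alpha=4-m\ell,\qquad \beta=\alpha+\ell,\qquad y_0=\beta-\ell\,\frac{\mathsf E}{\mathsf K}.
\]
The number $\alpha$ decreases with $m$ and vanishes at a unique $m_T$. Let $\theta(y)=2\arccos(\sqrt y/2)$ on $[0,4]$ and $\theta(y)=2\arcosh(\sqrt y/2)$ on $[4,\infty)$. For $m\le m_T$ set
\[
q(y)=\frac T8\,\frac{y-y_0}{\sqrt{|(y-\alpha)(y-4)(y-\beta)|}},\qquad D(m)=\int_\alpha^\beta\theta q\,dy.
\]
We show in Section 3 that $D$ is continuous, and positive near $0$. Fix $m$ to be the first zero of $D$ in $(0,m_T]$, or $m=m_T$ if there is none. Then define the positive numbers
\begin{equation}\label{kappa}
\kappa(T)=2\int_4^\beta\theta q\,dy,\qquad \sigma=\frac{T(4-y_0)}{8\sqrt{(4-\alpha)(\beta-4)}}.
\end{equation}

Since \eqref{wave} is autonomous, we center the time interval at $0$.

\begin{theorem}\label{packets}
Let $d\ge1$ and $T>0$. For small $h$ there is a nonzero solution of \eqref{wave} such that, for all $|t|\le T/2$,
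\begin{equation}\label{leak}
E_{h,\Omega}(t)\lesssim e^{-\kappa(T)/h}E_h
\end{equation}
and
\begin{equation}\label{profile}
\sum_j\big|\partial_t\phi_j(t)-(-1)^{j_1+\dots+j_d}e^{2i\sqrt d\,t/h}v(x_j,t)\big|^2\le Ch^2\sum_j|\partial_t\phi_j(t)|^2.
\end{equation}
Here $C=C(d,T)$ and
\[
v(x,t)=\sigma_t^{-d/2}\exp\Big(-\frac{|x|^2}{4h\sigma_t}\Big),\qquad\sigma_t=\sigma+\frac{it}{4\sqrt d}.
\]
\end{theorem}

These packets sit at the wave number $(\pi,\dots,\pi)/h$ and have the width $\gamma=h^{-1/2}$ singled out in \cite{MZ}. At that width the estimate of \cite{MZ} is $O(h)$. The gain in \eqref{profile} comes from the absence of cubic terms in the dispersion relation at this wave number. The essential point is \eqref{leak}, which the next theorem shows to be optimal for $d=1$.

\begin{theorem}\label{one}
Let $d=1$. For every $T>0$,
\[
C_h(T)\simeq e^{\kappa(T)/h}\qquad\text{and}\qquad C_h^\partial(T)\simeq e^{\kappa(T)/h}.
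\]
Moreover $\kappa(T)=\kappa_*/T+O(T^{-3})$ as $T\to\infty$, where
\[
\kappa_*=\frac{16}{\pi^2}\,\mathsf K(m_*)^2\sqrt{m_*(1-m_*)}\approx3.31
\]
and $m_*\approx0.826$ is the root of $\mathsf K=2\mathsf E$.
\end{theorem}

\begin{theorem}\label{multi}
Let $d\ge2$ and $w=\sqrt d-\sqrt{d-1}$. Let $\underline\kappa_d(T)$ and $\overline\kappa_d(T)$ be the lower and upper limits of $h\log C_h(T)$ as $h\to0$.
\begin{enumerate}
\item[(i)] For all $T>0$, $\ \kappa(T)\le\underline\kappa_d(T)\le\overline\kappa_d(T)\le\kappa(wT/2)$.
\item[(ii)] If $T\le1/\sqrt d$, then $C_h(T)\simeq e^{\kappa(T)/h}$.
\item[(iii)] As $T\to\infty$ with $d$ fixed, both $\underline\kappa_d(T)$ and $\overline\kappa_d(T)$ equal $\kappa_*\sqrt d/T+O(T^{-2})$.
\end{enumerate}
\end{theorem}

For $d\ge2$ and a fixed $T>1/\sqrt d$, we do not prove that $h\log C_h(T)$ converges. We also do not identify the powers of $h$ hidden in $\simeq$.

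\medskip\noindent\emph{Notation for the proofs.} Put $s=t/h$, $I=[-T/(2h),T/(2h)]$, $M=4d-4$ and $A=-h^2\Delta_h$. Then \eqref{wave} reads $u''+Au=0$. Under the transform $\widehat u(\eta)=\sum_ju_je^{-ij\cdot\eta}$, the symbol of $A$ is
\[
\omega^2(\eta)=4\sum_{k=1}^d\sin^2(\eta_k/2)\in[0,4d].
\]
Let $g$ be the Green function of $\cc\setminus[0,4]$ with pole at infinity. On the real line, $g=0$ on $[0,4]$ and $g(y)=\arcosh(|y-2|/2)$ elsewhere. In particular $g=\theta$ on $[4,\infty)$. Finally, $\sinc\lambda=\sin\lambda/\lambda$.

\section{An explicit potential}

The substitutions $y=\alpha+m\ell\sin^2\varphi$ and $y=\beta-(1-m)\ell\sin^2\varphi$ give, for every $m$,
\begin{equation}\label{periods}
\int_\alpha^4q=0,\qquad\int_4^\beta q=\frac{T\sqrt\ell}{4}\Big(\mathsf E'-\mathsf K'+\frac{\mathsf K'\mathsf E}{\mathsf K}\Big)=1.
\end{equation}
Here primes refer to the parameter $1-m$, and we used Legendre's relation $\mathsf E\mathsf K'+\mathsf E'\mathsf K-\mathsf K\mathsf K'=\pi/2$. In particular $\alpha<y_0<4$.

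The same substitutions show that $D$ is continuous. As $m\to0$ we have $\int_\alpha^4|q|=O(m)$, while $\int_4^\beta\theta q$ has a positive lower limit by Fatou's lemma. So $m$ is well defined, and it satisfies $D(m)\ge0$ and $\alpha D(m)=0$.

\begin{lemma}\label{pot}
There is a positive measure $\nu$ on $\Sigma=(0,\alpha)\cup(\beta,\infty)$, with $d\nu\le Cy^{-1/2}dy$, and a continuous function on $\cc$ of the form
\begin{equation}\label{rep}
H(z)=H(0)-\int\log|1-z/y|\,d\nu(y),
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] $H(z)=-\frac T2|\im\sqrt z|+\log(1+|z|)+O(1)$, and $|\nabla H(z)|\le C|z|^{-1/2}$ off $\rr$.
\item[(b)] $H\ge g$ on $[0,\infty)$, with equality on $\Sigma$.
\item[(c)] $H$ is nondecreasing on $\rr$, $H(4)=\kappa(T)/2$ and $H'(4)=\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\im z>0$, with principal square roots, put
\[
\Lambda(z)=\frac T8\int_4^z\frac{(\zeta-y_0)\,d\zeta}{\sqrt{\zeta-\alpha}\sqrt{\zeta-4}\sqrt{\beta-\zeta}},\qquad
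p(z)=\frac{\Lambda(z)}{\sqrt z\sqrt{z-4}},\qquad H(z)=g(\beta)+\re\int_\beta^zp.
\]
Extend by $p(\bar z)=\overline{p(z)}$ and $H(\bar z)=H(z)$. By \eqref{periods}, the boundary values from above are
\[
\begin{array}{lll}
y>\beta:&\Lambda=1+i\int_\beta^yq,&\re p=g',\quad\im p>0;\\[1mm]
4<y<\beta:&\Lambda=\int_4^yq\in(0,1),&0<p<g';\\[1mm]
\alpha<y<4:&\Lambda=i\int_y^4q,&p=-\theta'\int_y^4q>0;\\[1mm]
0<y<\alpha:&\Lambda=\int_y^\alpha q<0,&\re p=0,\quad\im p>0;\\[1mm]
y<0:&\Lambda=\int_y^\alpha q<0,&p>0.
\end{array}
\]
Also $p$ is continuous at $4$, with $p(4)=\sigma$.

At infinity, $\Lambda=-\frac T4\sqrt{-z}+\Lambda_\infty+O(|z|^{-1/2})$. The first and last rows force $\Lambda_\infty=1$. Hence
\[
p(z)=\frac{T}{4\sqrt{-z}}+\frac1z+O(|z|^{-3/2}),
\]
and $|p|\le C|z|^{-1/2}$ everywhere. This gives (a). Cauchy's formula yields $p(z)=\int(y-z)^{-1}d\nu(y)$ with $d\nu=\pi^{-1}\im p(y+i0)\,dy$, and \eqref{rep} follows by integration.

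The table shows that $H$ is nondecreasing on $\rr$ and constant on $[0,\alpha]$. It also shows that $H=g$ on $[\beta,\infty)$ and $H>g$ on $[4,\beta)$. Integrating by parts,
\[
H(4)=g(\beta)-\int_4^\beta\Lambda g'=\int_4^\beta\theta q,\qquad H(4)-H(\alpha)=-\int_\alpha^4\theta q.
\]
Thus $H(\alpha)=D(m)$, which is nonnegative and vanishes if $\alpha>0$. This proves (b) and (c).
\end{proof}

We say that an entire function $G$ has \emph{root type} at most $\tau$ if $\log|G(z)|\le(\tau+o(1))|z|^{1/2}$ as $z\to\infty$. This property is invariant under translations of $z$.

\begin{lemma}\label{mult}
For every real $N\ge2$ there is an entire function $G_N$ of root type at most $NT/2$ such that
\[
\big|\log|G_N(y)|+NH(y)\big|\le C\log\big(N(2+|y|)\big),\qquad y\in\rr,
\]
where $C$ depends only on $T$.
\end{lemma}

\begin{proof}
Let $\mathcal N(y)=N\nu((0,y))$, and let $y_k$ be the first point where $\mathcal N=k$. Set
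\[
P(z)=e^{-NH(0)}\prod_{k\ge1}(1-z/y_k).
\]
For $z\notin\rr$, \eqref{rep} and an integration by parts give
\[
\log|P(z)|+NH(z)=\int_0^\infty\big(\mathcal N-\lfloor\mathcal N\rfloor\big)(y)\,\re\frac{z}{y(y-z)}\,dy.
\]
The first factor lies between $0$ and $\min(1,CN\sqrt y)$. The second is bounded by $1/y+1/|y-z|$, and by $2|z|/y^2$ when $y>2|z|+2$. So the integral is $O(\log(N(2+|z|)))$ for $|\im z|\ge N^{-2}$.

Since $|P(z)|$ increases with $|\im z|$, Lemma \ref{pot}(a) now gives the root type of $P$. It also gives $N|H(y+iN^{-2})-H(y)|\le C$. Take $G_N(z)=P(z+iN^{-2})$.
\end{proof}

\section{Construction of the wave packets}

Put $R=1/h-2$, and let $\delta_0$ be the unit mass at $j=0$. The function
\[
S_s(z)=\cos(s\sqrt z)+2i\sqrt d\,\frac{\sin(s\sqrt z)}{\sqrt z}
\]
is entire in $z$.

\begin{proposition}\label{lower}
Fix a compact interval $\Sigma_0\subset[0,4d)$, possibly empty, and $\Sigma_1=[b,\infty)$ with $b>4d$. Let $F$, depending on $h$, be holomorphic off $\Sigma_0\cup\Sigma_1$ and continuous up to $\rr$ from each side, with boundary values $F_\pm$. Assume that
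\begin{gather}
F(z)=O\big(|z|^{R-2}e^{-T|\im\sqrt z|/(2h)}\big)\quad\text{as }z\to\infty,\text{ for each fixed }h,\label{F1}\\
|F_\pm|\lesssim1\ \text{ on }\Sigma_0,\qquad|F_\pm(y)|\lesssim y^{-2}e^{Rg(y-M)}\ \text{ on }\Sigma_1.\label{F2}
\end{gather}
Set $[F]=F_+-F_-$ and
\[
F_0(z)=\frac1{2\pi i}\int_{\Sigma_0}\frac{[F](y)}{y-z}\,dy,\qquad\widetilde F=F-F_0.
\]
Then $\widetilde F$ is holomorphic off $\Sigma_1$, and $u(s)=(\widetilde FS_s)(A)\delta_0$ is a solution of $u''+Au=0$ with
\begin{equation}\label{small}
\sum_{|j|\ge R}\big(|u_j(s)|^2+|u_j'(s)|^2\big)\lesssim1,\qquad s\in I.
\end{equation}
\end{proposition}

\begin{proof}
Cauchy's formula shows that $\widetilde F$ extends across $\Sigma_0$. So $u$ is well defined, and it clearly solves the equation.

We first bound the resolvent by a complex shift. Let $y\ge b$ and $r=g(y-M)$, so that $r\ge r_0:=g(b-M)>0$ and $y=4d-2+2\cosh r$. For $\eta,\xi\in\rr^d$,
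\[
|\omega^2(\eta+i\xi)|\le2d+2\sum_k\cosh\xi_k\le4d-2+2\cosh|\xi|.
\]
Hence $|y-\omega^2(\eta+i\xi)|\ge hr_0$ if $|\xi|\le r-h$ and $h\le r_0/2$. Shifting the Fourier integral to $\xi=(r-h)j/|j|$ gives $|((y-A)^{-1}\delta_0)_j|\le(hr_0)^{-1}e^{-(r-h)|j|}$. Therefore, uniformly in $y\ge b$,
\begin{equation}\label{green}
\|(y-A)^{-1}\delta_0\|_{\ell^2(|j|\ge R)}\lesssim e^{-Rg(y-M)}.
\end{equation}

Let $s\in I$, and let $S$ stand for $S_s$ or $\partial_sS_s$. Then
\[
|S(z)|\le C(1+|s|)(1+|z|)^{1/2}e^{|s||\im\sqrt z|},
\]
and $|S'|\le C(1+|s|)^3$ on $[0,4d]$. Apply Cauchy's formula to $FS$ in the slit disc of radius $\varrho>b$, and subtract $F_0S$. For $z\in[0,4d]$ we obtain
\[
2\pi i\,\widetilde F(z)S(z)=\int_{\Sigma_0}[F](y)\frac{S(y)-S(z)}{y-z}\,dy+\int_b^\varrho\frac{[F](y)S(y)}{y-z}\,dy+\oint_{|\zeta|=\varrho}\frac{F(\zeta)S(\zeta)}{\zeta-z}\,d\zeta.
\]
Replace $z$ by $A$, apply the result to $\delta_0$, and restrict to $|j|\ge R$. The first term has $\ell^2$ norm $\lesssim1$, by the bound on $S'$. So does the second, uniformly in $\varrho$, by \eqref{F2} and \eqref{green}. Finally $(A^k\delta_0)_j=0$ for $k<|j|$, so $((\zeta-A)^{-1}\delta_0)_j=O(|\zeta|^{-R-1})$. By \eqref{F1}, each component of the third term tends to $0$ as $\varrho\to\infty$.
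\end{proof}

\begin{proof}[Proof of Theorem \ref{packets}]
\emph{Localization.} On $\cc\setminus[0,\infty)$ let
\[
\mathcal H(z)=H(0)-\int\log(1-z/y)\,d\nu(y),
\]
so that $\re\mathcal H=H$ and $\mathcal H'=p$. Its boundary values on $(\alpha,\beta)$ are $H\pm i\pi\nu_0$, where $\nu_0=\nu((0,\alpha))$. Call a real number $N$ \emph{admissible} if $N\nu_0\in\zz$. Then $e^{N\mathcal H}$ is holomorphic off $\overline\Sigma$ and equals $(-1)^{N\nu_0}e^{NH}$ on $(\alpha,\beta)$. Every interval of a certain length $C(T)$ contains an admissible number.

Choose an admissible $N\in[1/h,1/h+C]$, put $b=\beta+M$, and set
\begin{equation}\label{F}
F(z)=e^{N\mathcal H(z-M)}\big(1+\sqrt{b-z}\big)^{-2k}.
\end{equation}
Take $\Sigma_0=[M,M+\alpha]$, or $\Sigma_0=\emptyset$ if $\alpha=0$. The modulus of the last factor in \eqref{F} is comparable to $(1+|z|)^{-k}$. By Lemma \ref{pot}(a) and (b), conditions \eqref{F1} and \eqref{F2} hold for a large integer $k$ independent of $h$.

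Let $\phi(t)=u(t/h)$, with $u$ given by Proposition \ref{lower}. Observed nodes and their neighbors satisfy $|j|\ge R$, so $E_{h,\Omega}(t)\lesssim1$.

Write $\eta=(\pi,\dots,\pi)+\zeta$ with $\zeta\in[-\pi,\pi]^d$. We have $\widehat{u'}(\eta,0)=2i\sqrt d\,\widetilde F(\omega^2)$, and $F_0$ is bounded away from $\Sigma_0$. By Lemma \ref{pot}(c),
\begin{equation}\label{big}
|\widehat{u'}(\eta,0)|\gtrsim e^{\kappa(T)/(2h)}\qquad\text{for }|\zeta|\le h.
\end{equation}
Thus $E_h\gtrsim e^{\kappa(T)/h}$, which proves \eqref{leak}.

\emph{Profile.} For small $\zeta$,
\begin{gather*}
\omega=2\sqrt d-\frac{|\zeta|^2}{4\sqrt d}+O(|\zeta|^4),\qquad\partial_sS_s(\omega^2)=2i\sqrt d\,e^{is\omega}+O(|\zeta|^2),\\
F(\omega^2)/F(4d)=\exp\big(-\sigma|\zeta|^2/h+O(|\zeta|^2+|\zeta|^4/h)\big).
\end{gather*}
So, for $|\zeta|\le\varepsilon$ with $\varepsilon$ small and fixed, and for $s=t/h\in I$,
\begin{equation}\label{gauss}
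\bigg|\frac{\widehat{u'}(\eta,s)\,e^{-2i\sqrt d\,s}}{2i\sqrt d\,F(4d)}-e^{-\sigma_t|\zeta|^2/h}\bigg|\le C\Big(|\zeta|^2+\frac{|\zeta|^4}h\Big)e^{-\sigma|\zeta|^2/(2h)}+Ce^{-c/h}.
\end{equation}

For $|\zeta|\ge\varepsilon$, $\omega^2$ lies in a fixed interval $[0,4d-\varepsilon']$, which we may assume contains $\Sigma_0$. On the boundary of a thin complex neighborhood of this interval, $F_0$ is bounded and $\max H(z-M)<H(4)$. By the maximum principle, $\widetilde F/F(4d)$ is exponentially small on the interval. So \eqref{gauss} holds for all $\zeta$.

The $L^2$ norm of the right side of \eqref{gauss} is $O(h)$ times that of $e^{-\sigma_t|\zeta|^2/h}$. By Poisson summation, this Gaussian is the transform of the sequence $(h/4\pi)^{d/2}v(x_j,t)$, up to an exponentially small error. Parseval's identity gives \eqref{profile}, after $\phi$ is multiplied by a constant.
\end{proof}

\section{The matching observability inequality}

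In this section $N=1/h-1$. A \emph{multiplier} is an entire function $G$, depending on $h$, of root type at most $NT/2$, such that
\[
|G(y)|\,e^{Ng(y-M)}\lesssim(1+y)^{k_0},\qquad y\ge0,
\]
for some positive integer $k_0$ independent of $h$.

\begin{proposition}\label{upper}
If two multipliers satisfy $|G^{(1)}|+|G^{(2)}|\gtrsim e^{-\kappa_0/(2h)}$ on $[M,M+4]$, then $C_h(T)\lesssim e^{\kappa_0/h}$.
\end{proposition}

\begin{proof}
Let $n=\lfloor1/h\rfloor+1$, so that all nodes with $|j_1|\ge n$ are observed. The velocity $\partial_t\phi$ and the components of $\nabla_h^+\phi$ are $\ell^2$-valued solutions of $u''+Au=0$. It suffices to prove, for such a solution and any multiplier $G$, that
\begin{equation}\label{weighted}
\int_{[-\pi,\pi]^d}\big|G\big(M+4\sin^2(\eta_1/2)\big)\big|^2|\widehat u(\eta,0)|^2d\eta\lesssim\int_I\sum_{|j_1|\ge n}|u_j(s)|^2ds.
\end{equation}
Take the Fourier transform in $j_2,\dots,j_d$. This replaces $A$ by the operators
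\[
(A_\mu f)_j=(2+\mu)f_j-f_{j+1}-f_{j-1}\quad\text{on }\ell^2(\zz),\qquad\mu\in[0,M].
\]
All the bounds below are uniform in $\mu$.

Suppose that $\psi$ is entire and that $\Psi(\lambda)=\psi(\lambda^2)$ belongs to $L^2(\rr)$ and has exponential type at most $T/(2h)$. By the Paley--Wiener theorem, $\Psi(\lambda)=\int_IK(s)\cos(s\lambda)\,ds$ with $K$ even and $\|K\|_{L^2}\le\|\Psi\|_{L^2}$. Since $u(s)+u(-s)=2\cos(s\sqrt{A_\mu})u(0)$, we have $\psi(A_\mu)u(0)=\int_IKu\,ds$. Hence
\begin{equation}\label{PW}
|(\psi(A_\mu)u(0))_j|\le\|\Psi\|_{L^2(\rr)}\|u_j\|_{L^2(I)}.
\end{equation}

Next, let $U_k$ be the Chebyshev polynomials of the second kind, and let $Q_k(y)=U_k(1-(y-\mu)/2)$. For real $y$ we have $|Q_k(y)|\le(k+1)e^{kg(y-\mu)}$. Their recurrence relation gives, for every sequence $f$,
\begin{equation}\label{side}
f_{n-k}=(Q_k(A_\mu)f)_n-(Q_{k-1}(A_\mu)f)_{n+1},\qquad k\ge1.
\end{equation}

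Let $r=2k_0+6$, and fix $\delta>0$ with $r\delta\le T/2$ and $2\sqrt d\,\delta\le1$. Set
\[
\psi_0(\lambda^2)=G(\lambda^2+M-\mu)\sinc^r(\delta\lambda).
\]
For $0\le k\le n$, the function $(Q_k\psi_0)(\lambda^2)$ has exponential type at most $T/(2h)$. Since $n\le N+2$, its modulus is $\lesssim(1+\lambda^2)^{-1}$ on $\rr$.

Now take $f=\psi_0(A_\mu)u(0)$. For $|j|\ge n$, \eqref{PW} gives $|f_j|\lesssim\|u_j\|_{L^2(I)}$. For $0\le j<n$, \eqref{side} and \eqref{PW} give
\[
|f_j|\lesssim\|u_n\|_{L^2(I)}+\|u_{n+1}\|_{L^2(I)}.
\]
The case $-n<j<0$ is symmetric. On the spectrum of $A_\mu$, the factor $\sinc^r(\delta\lambda)$ is at least $(\sin1)^r$. Squaring, summing in $j$ and integrating in $\eta_2,\dots,\eta_d$ proves \eqref{weighted}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
\emph{Exterior observation.} Here $M=0$. By Lemmas \ref{pot} and \ref{mult}, $G_N$ is a multiplier and $|G_N|\gtrsim e^{-\kappa(T)/(2h)}$ on $[0,4]$. Proposition \ref{upper} gives the upper bound, and \eqref{leak} gives the lower bound.

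\emph{Boundary observation.} Let $h=1/n$, and let $A_D$ be the Dirichlet version of $A$. Its spectrum lies in $(0,4)$. Extend vectors to odd $2n$-periodic sequences and use \eqref{side} at the nodes $n-1$ and $n$. This gives $f_{n-1-k}=(Q_k(A_D)f)_{n-1}$. As above, with $G=G_N$,
\[
\|\psi_0(A_D)u(0)\|\lesssim\|u_{n-1}\|_{L^2(I)}.
\]
The same bound holds for $u'(0)$. Indeed $\lambda\Psi\in L^2$ for the functions $\Psi$ used here, so $\psi(A_D)u'(0)=-\int_IK'u\,ds$ with $\|K'\|_{L^2}\le\|\lambda\Psi\|_{L^2}\lesssim1$. Thus $C_h^\partial(T)\lesssim e^{\kappa(T)/h}$.

Conversely, let $u$ be the solution built from \eqref{F}, which is even in $j$. Then $V_j=u_{j+1}-u_{j-1}$ is an odd solution on $\zz$. By \eqref{small} and \eqref{big},
\[
|V_{n-1}|+|V_n|\lesssim1\ \text{ on }I,\qquad\sum_{0<j<n}|V_j'(0)|^2\gtrsim e^{\kappa(T)/h}.
\]
Let $W$ be the Dirichlet solution with the same data as $V$ at $s=0$ on the nodes $0<j<n$. On these nodes, $V-W$ solves the Dirichlet system with zero data and the source $V_n$ at the node $n-1$. By Duhamel's formula it is $\lesssim1$ on $I$. So $|W_{n-1}|\lesssim1$ on $I$, and $C_h^\partial(T)\gtrsim e^{\kappa(T)/h}$.

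\emph{Large times.} The ratio $\mathsf E/\mathsf K$ goes from $1$ to $0$ with negative derivative, so $m_*$ is well defined. Fix $m_1\in(m_*,1)$. For $m\le m_1$ we have $\ell=O(T^{-2})$, so $m_1<m_T$ for large $T$. Since $\theta(y)=|y-4|^{1/2}(1+O(|y-4|))$, on $(\alpha,\beta)$ we have
\[
\theta q=\frac T8\,\frac{(y-y_0)(1+O(\ell))}{\sqrt{(y-\alpha)(\beta-y)}},\qquad\text{so}\qquad D(m)=\frac{\pi T\ell}8\Big(\frac{\mathsf E}{\mathsf K}-\frac12+O(\ell)\Big).
\]
The first zero of $D$ is therefore $m_*+O(T^{-2})$, and there $y_0=(\alpha+\beta)/2+O(\ell^2)$. It follows that
\[
\kappa(T)=\frac T4\Big(\ell\sqrt{m(1-m)}+O(\ell^2)\Big)=\frac{\kappa_*}T+O(T^{-3}).\qedhere
\]
\end{proof}

\section{Higher dimensions}

We now prove Theorem \ref{multi}. The lower bounds in (i) and (ii) follow from \eqref{leak}. We keep $N=1/h-1$. A superscript $T'$ marks the objects of Sections 3 and 4 built for the time $T'$.

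\subsection*{Proof of (ii)}
It suffices to show that $H(-M)\ge g(-M)$. By monotonicity we then have $H\ge g$ on $[-M,\infty)$. So $G_N(z-M)$ is a multiplier, and Proposition \ref{upper} applies with $\kappa_0=\kappa(T)$.

Let $\rho_0=\sqrt{\beta-4}$. The function
\[
H(z)+\tfrac T2\re\sqrt{\beta-z}-2\log\big|\sqrt{\beta-z}+\rho_0\big|
\]
is bounded and superharmonic off $[\beta,\infty)$. On that half-line it equals $g(y)-\log(y-4)\ge0$. So it is nonnegative everywhere.

We evaluate it at $z=-M$, where $\sqrt{\beta-z}=\rho_1:=(\rho_0^2+4d)^{1/2}$. We have $T\rho_0/2=\frac4\pi\sqrt{1-m}\,\mathsf K\le2$ and $g(-M)\le\log(4d)=\log(\rho_1^2-\rho_0^2)$. With $\vartheta=\rho_0/\rho_1$, this gives
\[
H(-M)-g(-M)\ge\log\frac{1+\vartheta}{1-\vartheta}-\frac2\vartheta.
\]
If $T\le1/\sqrt d$, then $\rho_0^2=\ell-m\ell\ge16/T^2-4\ge12d$, so $\vartheta\ge\sqrt3/2$. The right side is then at least $\log(7+4\sqrt3)-4/\sqrt3>0$.\qed

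\subsection*{Proof of (i)}
Let $\lambda_-=2\sqrt{d-1}$, $\lambda_+=2\sqrt d$ and $\mathcal B=[\lambda_-,\lambda_+]$. This interval has half-length $w$. Denote its midpoint by $\lambda_c$, and put
\[
Z(\lambda)=4(\lambda-\lambda_c)^2/w^2,
\]
which maps $\mathcal B$ onto $[0,4]$.

Suppose that $\Gamma$ is entire, of exponential type at most $NT/2$, and that
\begin{equation}\label{Gamma}
|\Gamma(\lambda)|\,e^{Ng(\lambda^2-M)}\lesssim(1+\lambda^2)^C\ \text{ on }\rr,\qquad|\Gamma|\gtrsim e^{-\kappa_0/(2h)}\ \text{ on }\mathcal B.
\end{equation}
Then $G^{(1)}(\lambda^2)=\Gamma(\lambda)+\Gamma(-\lambda)$ and $G^{(2)}(\lambda^2)=\lambda(\Gamma(\lambda)-\Gamma(-\lambda))$ satisfy the hypotheses of Proposition \ref{upper}. Hence $\overline\kappa_d(T)\le\kappa_0$.

The functions $\frac12g(\lambda^2-M)$ and $\frac12g(Z(\lambda))$ are the Green functions of the complements of $\mathcal B\cup(-\mathcal B)$ and of $\mathcal B$. Therefore $g(\lambda^2-M)\le g(Z(\lambda))$. With $T'=wT/2$, the function $\Gamma=G_N^{T'}\circ Z$ has the required type and satisfies \eqref{Gamma} with $\kappa_0=\kappa(T')$.\qed

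\subsection*{Proof of (iii)}
We compare with two rescaled one-dimensional problems. Let $a=\frac12\sqrt{\lambda_+w}$ and $\rho=\operatorname{dist}(\lambda,\mathcal B)$. There is $L\ge\sqrt d$, depending only on $d$, such that
\begin{align}
g(\lambda^2-M)&\le a\,g(Z(\lambda))+L\log(1+\rho^{3/2}),&&\lambda\in\rr,\label{c1}\\
\sqrt d\,g(\lambda^2/d)&\le g(\lambda^2-M)+L\log(1+\rho^{3/2}),&&\lambda\ge\lambda_+.\label{c2}
\end{align}
Indeed, as $\rho\to0$, each of the four terms containing $g$ equals $\sqrt{2\lambda_+\rho}+O(\rho^{3/2})$. The only exception is $g(\lambda^2-M)$ for $\lambda<\lambda_-$, which has the smaller value $\sqrt{2\lambda_-\rho}+O(\rho^{3/2})$. For $\rho$ bounded away from $0$, the inequalities follow from the logarithmic growth of $g$.

The logarithmic errors can be absorbed at the cost of a bounded change in $T$. Let $J=\lceil3L/h\rceil$ and
\[
\chi(\lambda)=\prod_{k=1}^J\sinc^2\big((J/k)^{2/3}\lambda\big).
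\]
Since $\sum_{k\le J}(J/k)^{2/3}\le3J$, we have $\chi(\lambda)=O(|\lambda|^{-2J}e^{6J|\im\lambda|})$ at infinity. Note that $6J\le19LN$ for small $h$. On the real line,
\begin{equation}\label{chi}
0\le\chi(\lambda)\le e^2(1+|\lambda|^{3/2})^{-J/3},\qquad\chi(\lambda)\ge1-3J^2\lambda^2.
\end{equation}
The lower bound follows from $\sinc^2\lambda\ge1-\lambda^2/3$. For the upper bound, if $|\lambda|\le e$, at least $\lfloor J(|\lambda|/e)^{3/2}\rfloor$ factors are at most $e^{-2}$. If $|\lambda|\ge e$, every factor is at most $\lambda^{-2}$.

\emph{Upper bound.} For $T>38L$, put $T'=w(T-38L)/(2a)$ and
\[
\Gamma(\lambda)=G_{aN}^{T'}(Z(\lambda))\int_{\mathcal B}\chi(\lambda-\lambda')\,d\lambda'.
\]
Its exponential type is at most $aNT'/w+6J\le NT/2$. By \eqref{c1} and \eqref{chi}, it satisfies \eqref{Gamma} with $\kappa_0=a\kappa(T')$.

\emph{Lower bound.} Put $T''=T+38L$, and let $\alpha,\beta$ now refer to $T''$. Choose $N''\in[\sqrt d/h,\sqrt d/h+C]$ admissible for $T''$, and set
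\[
F(z)=e^{N''\mathcal H^{T''}(z/d)}\big(\chi(\sqrt z-\lambda_+)+\chi(\sqrt z+\lambda_+)\big)\big(1+\sqrt{d\beta-z}\big)^{-2k}.
\]
The middle factor is entire because $\chi$ is even. Take $b=d\beta$ and $\Sigma_0=[0,d\alpha]$, or $\Sigma_0=\emptyset$ if $\alpha=0$.

Condition \eqref{F1} holds because $J\ge N''$ and $T''/(2h)-6J\ge T/(2h)$. Condition \eqref{F2} holds for a large fixed $k$, by \eqref{c2} and \eqref{chi}. The middle factor is at least $1/2$ for real $z=4d+O(h^2)$. So \eqref{big} holds with $\sqrt d\,\kappa(T'')$ in place of $\kappa(T)$, and Proposition \ref{lower} gives $C_h(T)\gtrsim e^{\sqrt d\,\kappa(T'')/h}$.

Altogether, for $T>38L$,
\[
\sqrt d\,\kappa(T+38L)\le\underline\kappa_d(T)\le\overline\kappa_d(T)\le a\,\kappa\Big(\frac{w(T-38L)}{2a}\Big).
\]
Since $2a^2/w=\sqrt d$, the expansion of $\kappa$ in Theorem \ref{one} gives (iii).\qed

\end{document}
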